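\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RA}{\mathcal{R}_A}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rt}{\rho_{\mathrm{rt}}}
\newcommand{\fh}{\rho_{\mathrm{fh}}}
\newcommand{\Proof}{\noindent\textbf{Proof.} }
\newcommand{\QED}{\qquad$\square$\medskip}

\title{The Limits of Row Scheduling in the Stochastic Kaczmarz Algorithm for Network Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the stochastic Kaczmarz algorithm of Thoppe, Borkar and Manjunath can be improved by choosing its rows and stepsizes in any manner that is independent of the measurements. For a fixed system with $m$ linearly independent rows, we compare the asymptotic mean square error of the unaveraged iterate with that of the off-line estimate. With nonnegative stepsizes, the best attainable ratio is, in the worst case, of order $m$ in real time and of order $\log m$ when the number of measurements is known in advance. Both lower bounds hold for the traffic matrix of a single router. The sign restriction is essential to the second: on the networks that force the factor $\log m$, known horizon schedules with stepsizes of both signs attain a ratio that tends to one as $m$ grows.
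\end{abstract}

\section{Introduction}

\subsection{Stochastic Kaczmarz algorithm}

In network tomography one observes sums of link delays along paths, or sums of traffic flows across links, and wishes to learn about the summands \cite{Vardi}. Thoppe, Borkar and Manjunath \cite{TBM} proposed for this purpose a stochastic approximation Kaczmarz (SAK) algorithm, which uses one noisy measurement of one equation per step. They proved that its limit is the point that the classical method \cite{Kaczmarz} would find from exact data. They offer it in place of the off-line scheme that first estimates the right hand side and then solves the system. In their Section~5 they mention two possible improvements, which they do not analyze: scheduling the rows, and averaging the iterates.

The effect of averaging is understood: with suitable stepsizes it recovers the limiting covariance of the off-line estimate \cite{Polyak}. This article is about scheduling. If every row and every stepsize may be chosen with full knowledge of the network, how close can the SAK iterate itself come to the off-line estimate?

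\subsection{Stepsizes and row order}

For exact data, the choice of rows has been studied through randomization \cite{Strohmer}, optimized sampling probabilities \cite{Dai} and reordering \cite{Oswald}. For independent noise and random rows, Marshall and Mickelin \cite{Marshall} found the stepsizes that optimize an error bound which is exact for isotropic rows. Epperly, Goldshlager and Webber \cite{Epperly} analyze tail averaging and give a lower bound for all row access methods. A bound of that generality also covers the off-line estimate, so it does not separate the two.

The closest work concerns the last iterate of stochastic gradient descent for least squares, with IID samples and with prediction error as the criterion. In terms of a condition number $\kappa$, Ge, Kakade, Kidambi and Netrapalli \cite{Ge} showed that the last iterate can come within a factor $O(\log\kappa)$ of the statistical limit when the horizon is known, and must in general lose $\Omega(\kappa/\log\kappa)$ when it is not. Pan, Ye and Zhang \cite{Pan} adapted the stepsizes to the spectrum and proved a logarithmic lower bound for the step decay rule. See \cite{Colomban} for recent exact results on particular rules.

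In these lower bounds the stepsize depends on time alone, and one can argue separately in each eigendirection. Such arguments do not apply once rows can be scheduled. For example, if the rows are orthogonal, then taking the stepsize to be the reciprocal of the number of visits to the current row reproduces the off-line estimate exactly (compare \cite[Proposition 1]{Pan}). In general a scheduler can solve subsystems separately, work through a network region by region, and give each row its own clock. A lower bound must therefore cover arbitrary products of noncommuting relaxed projections. We know of no earlier separation from the off-line estimate that does so.

\subsection{Summary of our work}

We allow any deterministic or random sequence of rows and stepsizes that is independent of the measurements. Its loss is the ratio of its mean square error to that of the off-line estimate with optimally allocated measurements, as the number of measurements grows with the network fixed. For systems with $m$ linearly independent rows we prove the following.

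\begin{itemize}
\item In real time, a loss of at most $(1+\sqrt m)^2/4$ is always attainable. For each $m\ge4$ there is a system on which every schedule with nonnegative stepsizes loses at least $(m-1)/(8e)$. For a router with $d\ge 4$ inputs and $d$ outputs, where $m=2d-1$, the bound is $(m-1)/(64e)$.
\item With a known horizon and $m\ge3$, a loss of at most $\ln(2m)$ is always attainable. On a toroidal grid, every schedule with nonnegative stepsizes loses $\Omega(\log m)$.
\item On the same grid, with a known horizon and stepsizes of both signs, the best loss is $1+O((\log m)^{-1/2})$.
\end{itemize}

The general upper bounds (Theorem~\ref{thm:upper}) use standard methods and are included to show that the orders are exact. Our contributions are the two lower bounds (Theorems~\ref{thm:rt} and~\ref{thm:fh}) and the signed construction (Theorem~\ref{thm:signed}).

\section{Model and problem description}

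\subsection{Basic notation}

We keep the model of \cite{TBM}. Write $[m]=\{1,\dots,m\}$, use a prime for transposition, and let $\|\cdot\|$ be the Euclidean or operator norm. The matrix $A\in\mathbb{R}^{m\times N}$ has linearly independent unit rows $a_1,\dots,a_m$, written as column vectors, which span $\RA$. Operators built from these vectors are regarded as acting on $\RA$. Let $G=AA'$, and let $a_1^*,\dots,a_m^*$ be the dual basis of $\RA$. Thus $\langle a_i^*,a_j\rangle=\delta_{ij}$, $\sum_i a_i^*a_i'=I$ and $\|a_i^*\|\ge1$.

The vectors $Y_k$ are IID copies of $Y=AX+W$, where $\E W=0$ and $Y(i)$ has variance $\sigma_i^2\in(0,\infty)$. At step $k$ only the component $Y_k(Z_k)$ is observed. The SAK algorithm and its target are
\begin{equation}\label{eq:sak}
x_k=x_{k-1}+\eta_k\big[Y_k(Z_k)-\langle a_{Z_k},x_{k-1}\rangle\big]a_{Z_k},
\qquad
x^*=x_0+\sum_i\big(\E Y(i)-\langle a_i,x_0\rangle\big)a_i^*.
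\end{equation}

\subsection{Schedules and their loss}

The off-line estimate replaces $\E Y(i)$ in $x^*$ by the mean of $n_i$ measurements, where $\sum_i n_i=n$. Its mean square error is $\sum_i\sigma_i^2\|a_i^*\|^2/n_i$. By Cauchy--Schwarz this is at least $V/n$, with asymptotic equality when $n_i/n\to\lambda_i$, where
\[
V=\Big(\sum_i\sigma_i\|a_i^*\|\Big)^2,\qquad \lambda_i=\sigma_i\|a_i^*\|/\sqrt V .
\]
This is the A-optimal design; see \cite{Amjad} for its use in network probing.

A \emph{schedule} is a sequence $(Z_k,\eta_k)_{k\ge1}$ in $[m]\times[0,\infty)$, possibly random, that is independent of $\{Y_k\}$. Its law may depend on $A$ and the $\sigma_i$, but not on the initial error. No upper bound, monotonicity or summability is required of the stepsizes. The error $\theta_k=x_k-x^*$ lies in $\RA$. Put
\[
R_n=\sup_{\|\theta_0\|\le1}\E\|\theta_n\|^2,\qquad
\rt=\inf\,\limsup_{n\to\infty}\frac{nR_n}{V},\qquad
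\fh=\limsup_{n\to\infty}\,\inf\frac{nR_n}{V},
\]
where the infima are over schedules. In the \emph{real time loss} $\rt$, one schedule serves for all $n$. In the \emph{fixed horizon loss} $\fh$, the schedule may depend on $n$. We write $\fh^{\pm}$ for the fixed horizon loss when the $\eta_k$ may be any real numbers. Our aim is to find how large these losses can be.

\section{Preliminaries}

\subsection{Variance and path length}

With $T_k=I-\eta_ka_{Z_k}a_{Z_k}'$, the error satisfies
\begin{equation}\label{eq:err}
\theta_k=T_k\theta_{k-1}+\eta_k\xi_ka_{Z_k}.
\end{equation}
Given the schedule, the $\xi_k$ are independent and centered, with variances $\sigma_{Z_k}^2$. \emph{Outside Section~\ref{sec:upper} we take $\sigma_i=1$ for all $i$.} This holds, for instance, if $W=0$ and the entries of $X$ are uncorrelated with unit variance.

Fix a horizon $n$ and a deterministic schedule. Let $\Phi_0=I$ and $\Phi_t=T_nT_{n-1}\cdots T_{n-t+1}$. For $k=n+1-t$, the coefficient of $\xi_k$ in $\theta_n$ is $\eta_k\Phi_{t-1}a_{Z_k}$, whose norm is $\|\Phi_t-\Phi_{t-1}\|$. Hence
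\begin{equation}\label{eq:var}
\E\|\theta_n\|^2=\|\Phi_n\theta_0\|^2+\sum_{t=1}^n\|\Phi_t-\Phi_{t-1}\|^2 .
\end{equation}
We call $\ell=\sum_t\|\Phi_t-\Phi_{t-1}\|$ the \emph{length} of the schedule.

\begin{lemma}\label{lem:length}
If a schedule, with stepsizes of either sign, has $R_n\le C/n$, then one of its realizations satisfies
\[
\ell\le\sqrt C,\qquad \max_t\|\Phi_t-\Phi_{t-1}\|\le\sqrt{C/n},\qquad \|\Phi_n\|\le\sqrt{mC/n}.
\]
\end{lemma}

\Proof Average (\ref{eq:var}) over $\theta_0$ in the unit sphere of $\RA$. The first term becomes at least $\|\Phi_n\|^2/m$. Choose a realization for which the total is at most $C/n$, and apply Cauchy--Schwarz to the sum. \QED

The vector $\Phi_ta_i^*$ moves only when row $i$ is used, and then by $\|\Phi_t-\Phi_{t-1}\|$. So $\ell\ge(1-\|\Phi_n\|)\sqrt V$, and Lemma~\ref{lem:length} gives $1\le\fh^\pm\le\fh\le\rt$.

\subsection{Measurement matrices from graphs}\label{sec:graphs}

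Let $\Gamma$ be a connected simple $d$-regular graph on $[m]\cup\{o\}$, and let $P$ be the transition matrix of its simple random walk. Orient the edges. Let $A$ be the signed vertex--edge incidence matrix, divided by $\sqrt d$, with row $o$ deleted. Then $G$ is the restriction of $I-P$ to $[m]$, so $0\prec G\preceq2I$.

Changing the sign of a row and of its measurement does not affect (\ref{eq:sak}). So for bipartite $\Gamma$ the system is equivalent to the one given by the $0$--$1$ incidence matrix. This describes a single router: the vertices are its input and output links, the edges are the flows between them, and one redundant link count has been dropped.

Every vector in $\RA$ can be written uniquely as $A'f=\sum_{i\in[m]}f(i)a_i$. We set $f(o)=0$. Then
\[
f(i)=\langle a_i^*,A'f\rangle,\qquad
\|A'f\|^2=\cE(f):=\frac1d\sum_{\text{edges }\{i,j\}}\big(f(i)-f(j)\big)^2 .
\]
Also $(I-\eta a_za_z')A'f=A'Q(z,\eta)f$, where the matrix $Q(z,\eta)$ changes $f$ only at $z$, by
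\[
f(z)\ \leftarrow\ (1-\eta)f(z)+\eta\,(Pf)(z).
\]
For $\eta\in[0,1]$ this is a stochastic matrix on $[m]\cup\{o\}$.

The number $\|a_i^*\|^2=\sup_f f(i)^2/\cE(f)$ is $d$ times the effective resistance between $i$ and $o$. We use three graphs whose resistances are classical; see \cite[Chapters 9, 10]{Levin} for background.

\begin{itemize}
\item For $K_{m+1}$, $d=m$ and the resistance is $2/(m+1)$.
\item For $K_{d,d}$, $m=2d-1$ and the resistance is $2/d$ or $(2d-1)/d^2$.
\item For the torus $\mathbb{Z}_L^2$ with $L\ge4$ even, $d=4$ and $m=L^2-1$. The resistance between vertices at distance $r\ge 1$ lies between two absolute constant multiples of $\ln(1+r)$.
\end{itemize}
In the first two cases $\|a_i^*\|^2\le2$ and $V\le2m^2$. For the torus, $V=\Theta(m^2\ln m)$. The torus is bipartite, and it also models delay tomography on the dual grid, with each probe travelling around the four links of one cell.

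\section{Upper Bounds}\label{sec:upper}

The first bound below is an application of Chung's lemma \cite{Chung}. The schedule for the second is a continuous analogue of the spectral allocation in \cite{Pan}.

\begin{theorem}\label{thm:upper}
For every $A$ and all positive $\sigma_i$, $\rt\le(1+\sqrt m)^2/4\le m$. If $m\ge3$, then $\fh\le\ln(2m)$.
\end{theorem}

\Proof Draw the $Z_k$ independently with law $\lambda$. Put $\beta=\max_i\sigma_i^{-2}$ and $\eta_k=\gamma_k/\sigma_{Z_k}^2$, with deterministic $\gamma_k\in[0,1/(2\beta)]$. The operator $H=\sum_i\lambda_i\sigma_i^{-2}a_ia_i'$ has inverse $\sum_i\lambda_i^{-1}\sigma_i^2a_i^*(a_i^*)'$. So its eigenvalues $\mu_1\le\dots\le\mu_m\le\beta$ satisfy $\sum_j1/\mu_j=V$. Let $u_j$ be corresponding orthonormal eigenvectors. Let $c_{k,j}$ be the supremum of $\E\langle u_j,\theta_k\rangle^2$ over $\|\theta_0\|\le1$, and let $c_k=\sum_jc_{k,j}\ge R_k$. Squaring (\ref{eq:err}) gives
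\begin{equation}\label{eq:rec}
c_{k,j}\le(1-2\gamma_k\mu_j)\,c_{k-1,j}+\gamma_k^2\mu_j(1+\beta c_{k-1}).
\end{equation}

Take $\gamma_k=\min\{\gamma/k,1/(2\beta)\}$ with $\gamma=(1+m^{-1/2})V/2$. Since $V\mu_j\ge1$, we have $2\gamma\mu_j-1\ge V\mu_j/\sqrt m>0$. Summing (\ref{eq:rec}) over $j$ shows that $c_k\to0$. Chung's lemma states that a nonnegative sequence with $y_k\le(1-a/k)y_{k-1}+(b+o(1))/k^2$, where $a>1$ and $b>0$, has $\limsup ky_k\le b/(a-1)$. Therefore
\[
\limsup_k kR_k\le\sum_j\frac{\gamma^2\mu_j}{2\gamma\mu_j-1}
=\frac\gamma2\sum_j\Big(1+\frac1{2\gamma\mu_j-1}\Big)
\le\frac\gamma2(m+\sqrt m)=\frac{(1+\sqrt m)^2}{4}V .
\]

For the second bound let $w(s)=\sum_j\mu_je^{-2\mu_js}$. Fix $S>0$ and $\delta\in(0,1)$, and put $I_S=\int_0^S\sqrt w$. Define $s(u)$ on $[0,1]$ by $\int_0^{s(u)}\sqrt w=(1-u)I_S$, and let $g(u)=-ds/du=I_S/\sqrt{w(s(u))}$. Run the preceding schedule for $\lceil\delta n\rceil$ steps. At the $k$-th of the remaining $n_1$ steps, use the gain $g(k/n_1)/n_1$. By (\ref{eq:rec}), $c_k=O(1/n)$ throughout this second phase. Iterating (\ref{eq:rec}), using $1-x\le e^{-x}$ and passing from Riemann sums to integrals, we get
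\[
\limsup_n nR_n\le\frac{mV}{\delta}e^{-2\mu_1S}+\frac1{1-\delta}\int_0^1g(u)^2w(s(u))\,du
=\frac{mV}{\delta}e^{-2\mu_1S}+\frac{I_S^2}{1-\delta}.
\]
Letting $S\to\infty$ and then $\delta\to0$ yields $\fh V\le I_\infty^2$. On $[0,\infty)$ we have $\int w=m/2$, $\int sw=V/4$ and $\int s^2w\le V^2/4$. With $a=V/(2m)$, Cauchy--Schwarz gives
\[
I_\infty^2\le\int_0^\infty w(s)(s+a)(s+V)\,ds\int_0^\infty\frac{ds}{(s+a)(s+V)}
\le\frac{6m+1}{4(2m-1)}\,V\ln(2m).
\]
The fraction is below one for $m\ge3$. \QED

\section{The Real Time Lower Bound}

Progress on the slowly converging part of the error requires recent measurements to carry substantial weight. These weights leave noise in all $m$ coordinates. We now show that no row order avoids this conflict.

\begin{theorem}\label{thm:rt}
Let $A$ come from a $d$-regular graph with $d\ge4$ and $\max_i\|a_i^*\|^2\le2$, and let $\sigma_i\equiv1$. Every schedule with nonnegative stepsizes satisfies
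\[
\limsup_{n\to\infty}nR_n\ge\frac{d^2(d-1)}{4e}.
\]
In particular, $\rt\ge(m-1)/(8e)$ for $K_{m+1}$ with $m\ge4$, and $\rt\ge(m-1)/(64e)$ for $K_{d,d}$ with $d\ge4$.
\end{theorem}

\Proof Let $\theta_0$ be uniform on the unit sphere of $\RA$, independently of everything else. Fix a realization of the schedule. Let $\Sigma_k$ be the conditional second moment matrix of $\theta_k$, and let $v_k=\operatorname{tr}\Sigma_k$. Then $\Sigma_0=I/m$ and $\Sigma_k=T_k\Sigma_{k-1}T_k+\eta_k^2a_{Z_k}a_{Z_k}'$. The mean of $v_k$ over the schedule is at most $R_k$.

\emph{Step 1: variance cannot fall quickly.} Suppose $\Sigma_{k-1}\succeq yy'/u$ for a unit vector $y$ and some $u>0$. Since $y=T_ky+\eta_k\langle a_{Z_k},y\rangle a_{Z_k}$, Cauchy--Schwarz gives, for every $x$,
\[
\langle x,y\rangle^2\le(u+1)\big(\langle x,T_ky\rangle^2/u+\eta_k^2\langle x,a_{Z_k}\rangle^2\big)\le(u+1)\,x'\Sigma_kx .
\]
Thus $\Sigma_k\succeq yy'/(u+1)$. Starting from time $0$ with any $y$, or from time $j$ with $y=a_{Z_j}$, we obtain
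\begin{equation}\label{eq:info}
\Sigma_k\succeq\frac{I}{k+m},\qquad\text{and}\qquad v_{j+t}\ge\frac1{t+1}\ \text{ for all }t\ge0\text{ if }\eta_j>1 .
\end{equation}

Fix positive integers $n$ and $K$, and put $M=2(n+m)$. In Steps 2 and 3 we assume that $\eta_k\le1$ for $n<k\le n+KM$, and all times lie in $[n,n+KM]$.

\emph{Step 2: weights.} For $i\in[m]$, $k\ge n$ and $n<j\le k$, define
\[
\pi_k(i)=\prod_{n<l\le k,\ Z_l=i}(1-\eta_l),\qquad
w_{k,j}=\eta_j\prod_{j<l\le k,\ Z_l=Z_j}(1-\eta_l).
\]
For each $i$, $\pi_k(i)+\sum_{j:Z_j=i}w_{k,j}=1$. By (\ref{eq:info}) and $G\preceq 2I$, we have $\Sigma_n\succeq M^{-1}\sum_ia_ia_i'$. Hence
\[
v_k\ge\frac1M\sum_i\|T_k\cdots T_{n+1}a_i\|^2+\sum_{n<j\le k}\eta_j^2\|T_k\cdots T_{j+1}a_{Z_j}\|^2 .
\]
The matrices $Q(Z_l,\eta_l)$ are nonnegative, so each diagonal entry of their product is at least the product of the corresponding diagonal entries. Together with $\cE(f)\ge f(i)^2/2$, this gives
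\begin{equation}\label{eq:weights}
2v_k\ge\frac1M\sum_i\pi_k(i)^2+\sum_{n<j\le k}w_{k,j}^2 .
\end{equation}

\emph{Step 3: comparison with a noiseless run.} Let $f_n$ be the indicator of $[m]$. Put $f_k=Q(Z_k,\eta_k)f_{k-1}$ and $\phi_k=(Pf_{k-1})(Z_k)$. By induction, $\phi_k>0$ and
\[
f_k(i)=\pi_k(i)+\sum_{j:Z_j=i}w_{k,j}\phi_j>0,\qquad i\in[m].
\]
Since $\cE(f_n)=1$, (\ref{eq:info}) gives
\begin{equation}\label{eq:phi}
v_k\ge\frac{\cE(f_k)}{n+m}\ge\frac{\max_if_k(i)^2}{M}\ge\frac{\phi_{k+1}^2}{M}.
\end{equation}

Let $J$ be the set of neighbors of $Z_{k+1}$ other than $o$, so that $d-1\le|J|\le d$. Give the value $1$ the weight $\sum_{i\in J}\pi_k(i)$, and give the value $\phi_j$ the weight $w_{k,j}$ whenever $Z_j\in J$. The total weight is $|J|$ and the weighted sum is $d\phi_{k+1}$. Put $\alpha=(d-3)/2>0$. Jensen's inequality for $x^{-\alpha}$ yields
\[
\sum_{i\in J}\pi_k(i)+\sum_{j:Z_j\in J}w_{k,j}\phi_j^{-\alpha}
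\ \ge\ d\,(1-1/d)^{\alpha+1}\phi_{k+1}^{-\alpha}\ \ge\ \frac d{\sqrt e}\,\phi_{k+1}^{-\alpha}.
\]
By Cauchy--Schwarz and (\ref{eq:weights}), the square of the left side is at most $2v_kD_k$, where
$D_k=dM+\sum_{n<j\le k}\phi_j^{-2\alpha}$. Consequently
\[
v_k\ge\frac{d^2}{2e}\,\frac{D_{k+1}-D_k}{D_k}\ge\frac{d^2}{2e}\ln\frac{D_{k+1}}{D_k}.
\]
Let $U=\sum_{k=n}^{n+KM-1}v_k$. By (\ref{eq:phi}) and Jensen's inequality,
\[
D_{n+KM}\ge\sum_{k=n}^{n+KM-1}(Mv_k)^{-\alpha}\ge MK^{\alpha+1}U^{-\alpha}.
\]
Summing the bounds on $v_k$ and using $D_n=dM$, we find
\begin{equation}\label{eq:U}
U+\frac{d^2}{2e}(\alpha\ln U+\ln d)\ge\frac{d^2(d-1)}{4e}\ln K .
\end{equation}

\emph{Step 4: conclusion.} The left side of (\ref{eq:U}) increases with $U$. Let $U_K$ be the value that gives equality. It does not depend on $n$, and $U_K/\ln K\to d^2(d-1)/(4e)$ as $K\to\infty$. If some $\eta_j$ with $n<j\le n+KM$ exceeds one, we use the second part of (\ref{eq:info}) in place of Steps 2 and 3. So every realization satisfies $\sum_{k=n}^{2n+KM}v_k\ge\min\{U_K,\ln n\}$, and hence
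\begin{equation}\label{eq:window}
\sum_{k=n}^{2n+KM}R_k\ge\min\{U_K,\ln n\}.
\end{equation}
If $R_k\le C/k$ for all large $k$, letting $n\to\infty$ gives $C\ln(2K+2)\ge U_K$. Now let $K\to\infty$. The two special cases follow from $V\le2m^2$. \QED

\section{The Fixed Horizon Lower Bound}

With a known horizon, intermediate errors cost nothing, so we must bound the length of the schedule instead. We will split this length into $m$ curves, one for each vertex. On the torus the endpoints of each curve are only $O(\sqrt{\ln m})$ apart. We show that the average curve nevertheless has length $\Omega(\ln m)$, because it must pass through a separate point for each of many spatial scales.

\subsection{A backward random walk}

Let $\Gamma$ be any graph as in Section~\ref{sec:graphs}. Fix a sequence $(z_t,\omega_t)_{1\le t\le n}$ in $[m]\times[0,1]$. Let $p_{i,t}$ be row $i$ of $Q(z_t,\omega_t)\cdots Q(z_1,\omega_1)$, extended to real $t\in[0,n]$ by linear interpolation.

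The following description of $p_{i,t}$ is familiar from the harness process \cite{Ferrari}. Write $t=l-1+u$ with $l$ an integer and $0<u\le1$. A walker starts at $i$ and scans the indices $l,l-1,\dots,1$. If it is at $z_j$ when $j$ is scanned, it jumps to a uniformly chosen neighbor with probability $\omega_j$, or $u\omega_l$ in the case $j=l$. For $t=0$ it does not move. We call this the \emph{backward walk from $(i,t)$}. Its final position has law $p_{i,t}$.

We may read the successive positions from a simple random walk $S_0=i,S_1,S_2,\dots$ on $\Gamma$ that is independent of the coins deciding the jumps. The final position is then $S_\tau$, where $\tau$ is the number of jumps. The scheduler has great freedom over $\tau$. The key fact is that, for most starting points, $\tau$ must still be concentrated on any given scale at some time before it passes that scale.

For an integer $s\ge1$ let $F_s(i,t)=\Pr\{\tau\ge s\}$. This is continuous and piecewise linear in $t$, and it vanishes at $t=0$. Let $t_s(i)$ be the first $t\in[0,n]$ with $F_s(i,t)=0.99$, or $\infty$ if there is none.

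\begin{lemma}\label{lem:scale}
There is an absolute integer constant $K$ with the following property. For every $s\ge1$, with at most $(m+1)/4$ exceptions, each vertex $i$ with $t_s(i)<\infty$ satisfies
\[
\Pr\{s\le\tau\le Ks\}\ge0.97\quad\text{for the backward walk from }(i,t_s(i)).
\]
\end{lemma}

\Proof Choose an integer $b$ with $0.99^b\le0.01$, and let $K=80000\,b$. For $0\le k\le K$ put
\[
N_k=\#\{0\le l<k:\ t_s(S_{ls})\ge t_s(S_0)\}.
\]
Consider the backward walk from $(i,t_s(i))$, where $t_s(i)<\infty$. Given its history up to jump $ks$, the remainder is a backward walk from $(S_{ks},t)$ for some $t\le t_s(i)$. If $t_s(S_{ks})\ge t_s(i)$, it makes $s$ more jumps with probability at most $0.99$, by the definition of $t_s(S_{ks})$ as a first time. Hence the expectation of $\mathbf 1\{\tau\ge ks\}\,0.99^{-N_k}$ is nonincreasing in $k$, and
\begin{equation}\label{eq:trap}
\Pr\{\tau\ge Ks,\ N_K\ge b\}\le0.99^b\le0.01 .
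\end{equation}

It remains to bound $g(i)=\Pr\{N_K<b\mid S_0=i\}$, which concerns only the simple random walk. Let $(S_r)_{r\in\mathbb Z}$ be the stationary two-sided walk, so that $S_0$ is uniform on all $m+1$ vertices. Call $k\in\mathbb Z$ \emph{high} if fewer than $2b$ integers $l$ with $|l-k|<K$ satisfy $t_s(S_{ls})\ge t_s(S_{ks})$. Among any $K$ consecutive integers, fewer than $2b$ are high. To see this, apply the definition to the high one for which $t_s(S_{ks})$ is least. By stationarity, $\Pr\{0\text{ is high}\}\le2b/K$.

Given $S_0$, the past and the future of the walk are independent, and by reversibility they have the same law. If the count $N_K$ is below $b$ in both directions, then $0$ is high. So $\E\,g(S_0)^2\le2b/K$. By Markov's inequality, $g(i)>0.01$ for at most a quarter of the vertices. For every other $i$ with $t_s(i)<\infty$, (\ref{eq:trap}) gives $\Pr\{\tau\ge Ks\}\le0.02$, while $\Pr\{\tau\ge s\}=0.99$. \QED

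\subsection{Separated points on the torus}

For a signed measure $\nu$ on the vertices, define the seminorm
\[
\|\nu\|_*=\sup\{\langle\nu,f\rangle:\ f(o)=0,\ \cE(f)\le1\}.
\]
When $\nu$ has total mass zero, the condition $f(o)=0$ can be dropped.

\begin{lemma}\label{lem:sep}
There are absolute constants $c_0>0$ and $L_0$ with the following property. Let $\Gamma=\mathbb Z_L^2$ with $L\ge L_0$, and suppose $p_{i,n}(o)>0.99$ for every $i$. Then there are finite sets $\mathcal T_i\subset[0,n]$, $i\in[m]$, with $\sum_i|\mathcal T_i|\ge c_0m\ln m$, such that $\|p_{i,t}-p_{i,u}\|_*\ge1/6$ for all distinct $t,u\in\mathcal T_i$.
\end{lemma}

\Proof Let $K$ be as in Lemma~\ref{lem:scale}, and let $|x-y|$ denote graph distance. Planar Brownian motion almost surely avoids its starting point during the time interval $[1,K]$. By Donsker's theorem, there are therefore positive integers $D$ and $r_0$ such that, for all $r\ge r_0$, simple random walk on $\mathbb Z^2$ satisfies
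\begin{equation}\label{eq:donsker}
\Pr\{r/D\le|S_k-S_0|\le Dr\ \text{ for all }k\in[r^2,Kr^2]\}\ge0.99 .
\end{equation}
Consider the radii $r_j=r_0(2D^2)^j$, $j\ge0$, with $Kr_j^2\le L/10$. For large $L$, their number is at least an absolute constant times $\ln m$. For these radii (\ref{eq:donsker}) also holds on the torus, since the walk has too few steps to wrap around.

Fix such a $j$ and put $s=r_j^2$. If $|i-o|\ge s$, then $F_s(i,n)\ge p_{i,n}(o)>0.99$, so $t_s(i)<\infty$. This condition excludes at most $(2s+1)^2\le(m+1)/4$ vertices. So the conclusion of Lemma~\ref{lem:scale} holds for at least half of all vertices. For each such $i$, put $t=t_s(i)$ into $\mathcal T_i$. By (\ref{eq:donsker}),
\begin{equation}\label{eq:annulus}
p_{i,t}\{x:\ r_j/D\le|x-i|\le Dr_j\}\ge0.96 .
\end{equation}

Suppose that $t$ entered $\mathcal T_i$ at radius $r_j$ and $u$ entered at a larger radius. Let
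\[
f(x)=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{|x-i|}{Dr_j}\Big\}\Big\}.
\]
Then $f=1$ on the annulus in (\ref{eq:annulus}), and $f=0$ on the annuli of all larger radii. Thus $\langle p_{i,t}-p_{i,u},f\rangle\ge0.92$. The support of $f$ has at most $25(Dr_j)^2$ vertices, and $f$ changes by at most $1/(Dr_j)$ across an edge. So $\cE(f)\le25$, and $\|p_{i,t}-p_{i,u}\|_*\ge0.92/5>1/6$. In particular $t\ne u$, so each radius contributes at least $m/2$ to $\sum_i|\mathcal T_i|$. \QED

\subsection{Arbitrary nonnegative stepsizes}

\begin{theorem}\label{thm:fh}
There are absolute constants $c,c_1>0$ with the following property. Let $A$ come from $\mathbb Z_L^2$, with $L$ even and sufficiently large, and let $\sigma_i\equiv1$. For all sufficiently large $n$, every schedule with nonnegative stepsizes has
\[
R_n> \frac{c\,m^2(\ln m)^2}{n}.
\]
Consequently $\fh\ge c_1\ln m$.
\end{theorem}

\Proof Suppose that $R_n\le C/n$ with $C=c\,m^2(\ln m)^2$, and take the realization given by Lemma~\ref{lem:length}. Reverse its order by setting $z_t=Z_{n+1-t}$ and $\tilde\omega_t=\eta_{n+1-t}$. Let $q_{i,t}$ be row $i$ of $Q(z_t,\tilde\omega_t)\cdots Q(z_1,\tilde\omega_1)$, interpolated linearly in $t$. It may have negative entries, since stepsizes above one are allowed. As the $T_k$ are symmetric,
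\begin{equation}\label{eq:dual}
\Phi_t'A'f=\sum_{i\in[m]}\langle q_{i,t},f\rangle\,a_i\qquad\text{for integer $t$ and }f(o)=0 .
\end{equation}
Only row $z_t$ changes at step $t$, so $\|\Phi_t-\Phi_{t-1}\|=\|q_{z_t,t}-q_{z_t,t-1}\|_*$. Thus $\ell$ is the sum over $i$ of the $\|\cdot\|_*$-lengths of the curves $t\mapsto q_{i,t}$. Each increment has size at most $\delta=\sqrt{C/n}$.

Let $\omega_t=\min\{\tilde\omega_t,1\}$, and let $p_{i,t}$ be the rows for the sequence $(z_t,\omega_t)$. Let $h(i)$ be the expected time for simple random walk to reach $o$ from $i$, so that $h(o)=0$ and $h=1+Ph$ on $[m]$. We claim that
\begin{equation}\label{eq:clip}
\|q_{i,t}-p_{i,t}\|_*\le\delta\,h(i)\qquad\text{for all }i,t .
\end{equation}
Indeed, with $z=z_t$,
\[
q_{z,t}=(1-\omega_t)\,q_{z,t-1}+\omega_t\sum_jP_{zj}\,q_{j,t-1}+\nu_t ,
\]
where $\nu_t=0$ if $\tilde\omega_t\le1$, and $\nu_t=(1-1/\tilde\omega_t)(q_{z,t}-q_{z,t-1})$ otherwise. In both cases $\|\nu_t\|_*\le\omega_t\delta$. The rows $p_{z,t}$ satisfy the same recursion without $\nu_t$. So if (\ref{eq:clip}) holds at time $t-1$, then
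\[
\|q_{z,t}-p_{z,t}\|_*\le(1-\omega_t)\,\delta h(z)+\omega_t\,\delta\big((Ph)(z)+1\big)=\delta h(z).
\]
This proves (\ref{eq:clip}) for integer $t$, and convexity gives it for real $t$.

Let $f$ be the indicator of $[m]$, for which $\cE(f)=1$. By (\ref{eq:dual}), (\ref{eq:clip}) and Lemma~\ref{lem:length}, for $i\in[m]$,
\[
1-p_{i,n}(o)=\langle p_{i,n},f\rangle\le\|a_i^*\|\,\|\Phi_n\|+\delta h(i)\le\delta\big(\sqrt m\,\|a_i^*\|+h(i)\big).
\]
Once $n$ exceeds a threshold depending only on $L$ and $c$, the right side is below $0.01$ for every $i$. Then Lemma~\ref{lem:sep} applies. By (\ref{eq:clip}), the points $q_{i,t}$, $t\in\mathcal T_i$, are at mutual distance at least $1/6-0.02>1/7$. In whatever order the curve visits them, its length is at least $(|\mathcal T_i|-1)/7$. Therefore
\[
\sqrt c\;m\ln m\ \ge\ \ell\ \ge\ (c_0m\ln m-m)/7 .
\]
For $c=(c_0/14)^2$ and large $L$, this is a contradiction. The bound on $\fh$ follows from $V=O(m^2\ln m)$. \QED

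\section{Stepsizes of Both Signs}

The last proof relies on the positivity of the matrices $Q$. We now show that the theorem itself fails without the sign restriction. The idea, in the order in which the algorithm runs, is to magnify the error along one row by negative steps, apply a very small shear, and then contract along that row. The shear has negligible length, but the magnification gives it an effect of order one. (For a different use of negative stepsizes, in min-max problems, see \cite{Shugart}.)

For $u>0$ put $B_i(u)=I-(1-u)a_ia_i'=\exp\big((\ln u)a_ia_i'\big)$. Let $y_i=a_i-a_i^*$, which is orthogonal to $a_i$. We use the Chow--Rashevskii theorem \cite[Chapter 2]{Montgomery} in the following form. Suppose that $E_1,\dots,E_r$ generate the Lie algebra of all linear maps of a finite dimensional real vector space. Then, for every $\delta>0$, the finite products $\prod_l\exp(t_lE_{i_l})$ with real $t_l$ and $\sum_l|t_l|<\delta$ contain a neighborhood of the identity.

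\begin{lemma}\label{lem:shear}
For small $\epsilon>0$, the shear $I+\epsilon y_ia_i'$ is a finite product $\prod_lB_{i_l}(u_l)$, which can be chosen so that $\sum_l|\ln u_l|\to0$ as $\epsilon\to0$.
\end{lemma}

\Proof Join distinct $j$ and $k$ when $G_{jk}\neq0$. Different components of this graph span orthogonal subspaces, and $y_i$ lies in the span of the component of $i$. We may therefore assume that the graph is connected. The operators $E_{jk}=a_ja_k'$ form a basis for the linear maps of $\RA$, and
\begin{align*}
[E_{jj},E_{kk}]&=G_{jk}(E_{jk}-E_{kj}),\\
[E_{jj},E_{jk}-E_{kj}]&=E_{jk}+E_{kj}-2G_{jk}E_{jj},\\
[E_{jk},E_{kl}]&=E_{jl}-G_{jl}E_{kk}.
\end{align*}
By the first two identities, the Lie algebra generated by the $E_{jj}$ contains $E_{jk}$ for adjacent $j,k$. By the third, it contains every $E_{jk}$. The Chow--Rashevskii theorem completes the proof. \QED

\begin{theorem}\label{thm:signed}
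Let $\sigma_i\equiv1$ and $\chi=\max_j\sum_{i\neq j}|G_{ij}|$. Then $\fh^\pm\le(1+2\chi)^2$. If the rows can be split into two sets, each consisting of mutually orthogonal rows, then
\[
\fh^\pm\le\Big(1+\frac m{2\sqrt V}\Big)^2\le\frac94 .
\]
In particular, $\fh^\pm=1+O((\ln m)^{-1/2})$ for the torus of Theorem~\ref{thm:fh}.
\end{theorem}

\Proof We first construct a polygonal path of operators from $I$ to nearly $0$. Each segment runs from the current operator $\Phi$ to some $\Phi B_i(u)$, and so has length $|1-u|\,\|\Phi a_i\|$. For $i=1,\dots,m$ in turn, multiply on the right by the successive factors of
\begin{equation}\label{eq:gadget}
B_i(\epsilon^2)\,(I+\epsilon y_ia_i')\,B_i(1/\epsilon)=I-a_i^*a_i'+\epsilon a_ia_i',
\end{equation}
with the middle factor expanded by Lemma~\ref{lem:shear}. To check (\ref{eq:gadget}), note that both sides fix the vectors orthogonal to $a_i$ and send $a_i$ to $y_i+\epsilon a_i$.

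Let $\Pi_i=\sum_{j\ge i}a_j^*a_j'$. Then $\Pi_1=I$, $\Pi_i(I-a_i^*a_i')=\Pi_{i+1}$ and $\Pi_{m+1}=0$. So, as $\epsilon\to0$, the operator $\Phi$ at the start of stage $i$ tends to $\Pi_i$, and the endpoint $\Phi^\epsilon$ of the path tends to $0$. The three factors of stage $i$ contribute the lengths
\[
(1-\epsilon^2)\|\Phi a_i\|,\qquad o(1),\qquad(1-\epsilon)\|\Phi(y_i+\epsilon a_i)\| .
\]
Put $b_i=\sum_{j>i}G_{ij}a_j^*$. Then $\Pi_ia_i=a_i^*+b_i$ and $\Pi_iy_i=b_i$. Hence the total length $\ell_\epsilon$ tends to
\[
\ell_0=\sum_i\big(\|a_i^*+b_i\|+\|b_i\|\big)\le(1+2\chi)\sqrt V .
\]
If the rows split into two orthogonal sets, list the smaller set first. For $i$ in that set, $a_i^*+b_i=\sum_jG_{ij}a_j^*=a_i$ and $\|b_i\|^2=\|a_i^*\|^2-1$. For $i$ in the other set, $b_i=0$. So in this case $\ell_0\le\sqrt V+m/2$.

Next we turn the path into a schedule. Fix $\epsilon$ and $\delta\in(0,1)$. Spend the first $\lceil\delta n\rceil$ steps on the real time schedule of Theorem~\ref{thm:upper}. Divide the remaining steps among the segments in proportion to their lengths, up to rounding. Cut a segment from $\Phi$ to $\Phi B_i(u)$ that receives $r$ steps at the equally spaced points $\Phi B_i(u_l)$, where $u_l=1+(u-1)l/r$. Consecutive points differ by the factor $B_i(u_l/u_{l-1})$. This is a SAK step on row $i$ with stepsize $1-u_l/u_{l-1}=O(1/n)$. Execute these steps in the reverse of their order along the path. By (\ref{eq:var}), applied to the second phase,
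\[
\limsup_n nR_n\le\frac{mV}{\delta}\|\Phi^\epsilon\|^2+\frac{\ell_\epsilon^2}{1-\delta}.
\]
Letting $\epsilon\to0$ and then $\delta\to0$ gives $\fh^\pm\le\ell_0^2/V$. The bound $9/4$ follows from $\sqrt V\ge m$. For the torus, use the two sides of the bipartition and $V=\Theta(m^2\ln m)$. \QED

\section{Extensions}

\begin{enumerate}
\item Theorem~\ref{thm:fh} extends to every large $m$. Take the largest even $L$ with $L^2-1\le m$, and add rows that measure new, separate coordinates. A step on a new row acts as a zero step on the torus, so the lower bound on $R_n$ persists, while $V$ remains $O(m^2\ln m)$. Together with Theorems~\ref{thm:upper} and~\ref{thm:rt}, this gives $\sup\fh=\Theta(\log m)$ and $\sup\rt=\Theta(m)$, where the suprema are over all systems with $m$ rows.

\item The examples are only mildly ill conditioned. The condition number $\kappa$ of $G$ is at most $2\sum_i\|a_i^*\|^2$. This is at most $4m$ for $K_{m+1}$ and $K_{d,d}$, and $O(m\ln m)$ for the torus. So the two lower bounds are also $\Omega(\kappa)$ and $\Omega(\log\kappa)$, respectively.

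\item Inequality (\ref{eq:window}) bounds the sum of the errors over a window. The real time loss of order $m$ therefore persists when errors are summed over long windows, and does not come from the use of a limit superior in $\rt$.

\item Theorem~\ref{thm:signed} is an asymptotic statement. We have no useful bound on the horizon it needs, and its intermediate errors are much larger than its final error. We do not know whether $\fh^\pm$ is bounded by an absolute constant for all $A$, or whether negative stepsizes help in real time.

\item The lower bounds concern the iterate (\ref{eq:sak}), with one measurement per step and a schedule that is independent of the measurements. They do not cover schedulers that inspect the data, or methods that keep a second vector, such as averaging and momentum. Within the model, and with nonnegative stepsizes, they show that scheduling cannot take the place of averaging.
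\end{enumerate}

\end{document}
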